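# Optimal Centers for Curve Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical data depth singles out the most central element of a distribution, and it has been extended to curves that carry no parametrization. We determine how stable a central curve can be, whatever its definition. The answer is a geometric quantity, the *slip* of a curve, which measures how far the curve can slide along itself while hardly moving. Suppose the data lie within Fréchet distance $r$ of a curve $\gamma$, and let $\omega_\gamma(r)$ be $r$ plus the slip of $\gamma$ at tolerance $r$. For every $\gamma$, every notion of center has sensitivity at least of order $\omega_\gamma(r)$ and cannot be estimated faster than $\omega_\gamma(r)/\sqrt n$. We construct one robust, similarity-equivariant center that attains the first bound for all $\gamma$ and $r$, up to absolute constants in the bound and in the radius. It attains the second up to the square root of a logarithm, and no center avoids this factor at all curves. Proofs are given in the Supplementary Materials.

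## 1 Introduction

We study how stably a bundle of unparameterized curves can be summarized by one curve. Our answer is specific to each bundle and covers all notions of center at once.

A depth orders data from the center outward (Tukey, 1975). Lafaye de Micheaux, Mozharovskyi and Vimond (2021) extended this idea to unparameterized curves, and represented a bundle of brain fibers by its deepest fiber. They pointed out that such curves cannot be added and that their distributions have no evident center of symmetry. Their consistency theorem concerns the depth of a fixed curve, and says nothing about the stability of the deepest one. Further candidates for a center come from other curve depths (Durocher et al., 2023; Wang et al., 2026) and from Fréchet means.

For parameterized curves there is little difficulty. If the data stay within distance $r$ of one function, replacing a fraction $\varepsilon$ of them moves the pointwise mean by at most $2r\varepsilon$. Without a parametrization, one must also decide which points correspond. Consider an oscillation whose amplitude slowly grows and then slowly decays. Shifting it by one period hardly changes it, so nearby curves can be matched to it in several very different ways. We show that this ambiguity affects every center, and that it is the only source of additional sensitivity.

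Let $S(T;\gamma,r)$ be the Lipschitz constant, with respect to total variation, of a center $T$ on the laws carried by the ball of radius $r$ around $\gamma$. We construct a center $T^*$ such that, for every rectifiable curve $\gamma$ and every $r>0$,
$$c\,\omega_\gamma(r)\ \le\ \inf_T S(T;\gamma,r)\ \le\ S(T^*;\gamma,r)\ \le\ C\,\omega_\gamma(100r).\tag{1.1}$$
The same modulus governs the sampling error. It is of order $r$ for tame curves, and of order $\sqrt{Lr}$ for the worst curves of length $L$.

The earlier results that we know fix either the center or the model. In spaces of nonpositive curvature the Fréchet mean is Lipschitz in the law (Sturm, 2003). Near a law with several Fréchet means, it cannot be estimated uniformly (Hundrieser et al., 2024). This is the closest lower bound to ours, but it leaves open whether another center does better. Bigot and Gendre (2013) find minimax rates in a model of randomly shifted curves, and Devilliers et al. (2017) prove inconsistency of template estimation in quotient spaces. Chambers et al. (2023) show that Fréchet balls of curves are path-connected. Our lower bound uses loops in these balls.

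We borrow several ideas. That loops obstruct continuous means is classical (Eckmann, 1954). Sensitivity goes back to Hampel (1974), and the passage from moduli of continuity to rates to Donoho and Liu (1991). Tang and Müller (2008) synchronize functions by averaging pairwise time warps, and Gervini (2012) trims by interpoint distances. The new ingredient of our construction is a clock on each curve, built from its slip, which makes all pairwise matchings nearly consistent.

Section 2 sets up the model and defines the slip. Section 3 defines $T^*$ and states the three theorems. Section 4 treats examples, and Section 5 concludes.

## 2 A Statistical Model for Bundles of Curves

### 2.1 The Space of Unparameterized Curves

A *path* is a continuous map $x:[0,1]\to\mathbb R^d$, and $\|x\|=\sup_s|x(s)|$. Let $\mathcal H$ be the group of increasing homeomorphisms of $[0,1]$. The Fréchet distance is
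$$d_F(x,y)=\inf_{h\in\mathcal H}\|x-y\circ h\|.$$
A *curve* is a class of paths at distance zero. Curves form a complete separable metric space $\mathfrak C$ (Lafaye de Micheaux et al., 2021, Section 2).

Fix $L>0$, and let $\mathfrak C(L)$ be the set of curves of length at most $L$, constant curves included. Each $X\in\mathfrak C(L)$ has a unique constant-speed parametrization $\beta_X$. We write $L(X)$ for its length and $B(X,r)$ for the closed ball in $\mathfrak C(L)$. The interval between $s$ and $s'$, in either order, is $[s,s']$. The letters $c,C$ denote positive absolute constants. In particular, they do not depend on $d$.

### 2.2 The Slip of a Curve

**Definition 2.1 (Slip).** For $\gamma\in\mathfrak C(L)$ and $r\ge0$, let
$$\sigma_\gamma(r)=\sup\big\{\operatorname{diam}\beta_\gamma([s,h(s)])\ :\ s\in[0,1],\ h\in\mathcal H,\ \|\beta_\gamma\circ h-\beta_\gamma\|\le r\big\},$$
and let $\omega_\gamma(r)=r+\sigma_\gamma(r)$.

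Informally, two particles travel along $\gamma$ from start to end and stay within distance $r$ of each other. The slip is the largest diameter of the arc between them.

A curve is *$k$-packed* if its length inside any ball is at most $k$ times the radius (Driemel et al., 2012).

**Lemma 2.1.** *Let $\gamma,Z\in\mathfrak C(L)$.*

1. *$\sigma_\gamma(r)\le\sqrt{8Lr}$.*
2. *If $\gamma$ is $k$-packed, then $\sigma_\gamma(r)\le10kr$.*
3. *If $d_F(Z,\gamma)<\eta$, then $\omega_Z(r)\le\omega_\gamma(r+2\eta)$.*

### 2.3 Centers, Sensitivity and Risk

Let $\mathcal P(L)$ be the set of Borel probability measures on $\mathfrak C(L)$, and let $\mathcal P(\gamma,r)$ consist of those carried by $B(\gamma,r)$. We observe i.i.d. curves $X_1,\dots,X_n$ with law $P$ and empirical measure $P_n$.

**Definition 2.2 (Center).** A *center* is a map $T:\mathcal P(L)\to\mathfrak C$ such that $T(Q_k)\to X$ whenever $Q_k\in\mathcal P(X,r_k)$ and $r_k\to0$.

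In particular $T(\delta_X)=X$. We assume no equivariance and no other continuity. Our lower bounds use $T$ only on finitely supported laws. They therefore apply to any selection of Fréchet means or medians, and to a deepest curve in the support for any depth.

The *sensitivity* and the *local minimax risk* of $T$ are
$$S(T;\gamma,r)=\sup_{P\ne P'\in\mathcal P(\gamma,r)}\frac{d_F(T(P),T(P'))}{d_{TV}(P,P')},\qquad R_n(T;\gamma,r)=\inf_{\hat T}\sup_{P\in\mathcal P(\gamma,r)}E_P\,d_F(\hat T,T(P)).$$
The infimum is over all estimators $\hat T(X_1,\dots,X_n)$, including those that know $\gamma$ and $r$.

## 3 A Center for Unparameterized Curves

### 3.1 Population and Sample Versions

**Matchings.** Fix a uniformly dense sequence in $\mathcal H$ that starts with the identity. For $X,Z\in\mathfrak C(L)$, let $h_{X,Z}$ be its first term satisfying
$$\|\beta_X-\beta_Z\circ h_{X,Z}\|\le2d_F(X,Z).$$

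**Skeletons and clocks.** Let $\zeta=(Z,t)$ with $t>0$, and put $\lambda=40t$. Define
$$\Phi(s)=\sup\{h(s):h\in\mathcal H,\ \|\beta_Z\circ h-\beta_Z\|<\lambda\}.$$
Starting from $a_0=0$, set
$$a_{j+1}=\Phi\big(\min\{1,\,a_j+\lambda/L(Z)\}\big)$$
until the value $1$ is reached, with the convention $\lambda/0=\infty$. The *skeleton* $\bar\beta_\zeta$ and the *clock* $\phi_\zeta$ are affine on each $[a_j,a_{j+1}]$ and satisfy
$$\bar\beta_\zeta(a_j)=\beta_Z(a_j),\qquad\phi_\zeta(0)=0,\qquad\phi_\zeta(a_{j+1})-\phi_\zeta(a_j)=\lambda+|\beta_Z(a_{j+1})-\beta_Z(a_j)|.$$
For $t=0$ we set $\bar\beta_\zeta=\beta_Z$.

**Trimming and scale.** Let $F_P$ be the distribution function of the distance between two independent curves with law $P$, and let $q_P(v)=\inf\{t:F_P(t)\ge v\}$. Put
$$w_P(Z)=100\int_{0.51}^{0.52}\Big(P\big(B(Z,q_P(v))\big)-\tfrac12\Big)_+dv.$$
Then $w_P\le1/2$. Also $\int w_P\,dP\ge0.01$, because $F_P(q_P(v))\ge v$. Let $Q_P$ be the law with density $u_P=w_P/\int w_P\,dP\le50$ with respect to $P$. Let $\nu_P$ be the law of $q_P(V)$, where $V$ has the symmetric triangular density $\chi$ on $[0.54,0.55]$.

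**Definition 3.1 (Synchronized center, population version).** Write $Q=Q_P$, $\nu=\nu_P$ and $W=Q\otimes\nu$. If $\nu(\{0\})=0$, let
$$\tau_X(s)=\int\phi_\zeta(h_{X,Z}(s))\,W(d\zeta),\qquad\zeta=(Z,t).$$
Each $\tau_X$ is an increasing homeomorphism from $[0,1]$ onto the same interval. The curve $T^*(P)$ is traced on this interval by
$$u\longmapsto\iint\bar\beta_\zeta\big(h_{X,Z}(\tau_X^{-1}(u))\big)\,W(d\zeta)\,Q(dX).\tag{3.1}$$
If $\nu(\{0\})>0$, then $q_P(0.52)=0$, so $Q$ is a Dirac mass $\delta_Z$. In this case $T^*(P)$ is traced by
$$s\longmapsto\int\bar\beta_{(Z,t)}(s)\,\nu(dt).\tag{3.2}$$

When $Q$ is a Dirac mass and $\nu(\{0\})=0$, the two formulas give the same curve.

**Definition 3.2 (Synchronized center, sample version).** The sample center is $T^*(P_n)$.

**Remark 1.** The definition does not involve $L$, $\gamma$ or $r$. All maps in it are Borel. Indeed, $X\mapsto\beta_X$ is the inverse of a continuous injection defined on a Borel set of paths, so it is Borel by the Lusin–Souslin theorem. The supremum defining $\Phi$ may be restricted to the dense sequence.

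### 3.2 Properties

The next theorem allows a quarter of the data to lie anywhere.

**Theorem 3.1.** *The map $T^*$ is a center and commutes with similarities of $\mathbb R^d$. Let $\gamma\in\mathfrak C(L)$, $r>0$ and $\Omega=\omega_\gamma(100r)$. If $P\in\mathcal P(L)$ and $P(B(\gamma,r))\ge3/4$, then:*

*(a) $d_F(T^*(P),\gamma)\le7\Omega$.*

*(b) For every $P'\in\mathcal P(L)$ with $d_{TV}(P,P')\le1/400$,*
$$d_F(T^*(P),T^*(P'))\le C\,\Omega\,d_{TV}(P,P').$$

*(c) For every $n\ge1$,*
$$E\min\{d_F(T^*(P_n),T^*(P)),\,14\Omega\}\le C\,\Omega\sqrt{\frac{\log(e+L/\Omega)}{n}}.$$

*Consequently $S(T^*;\gamma,r)\le C\Omega$ and $R_n(T^*;\gamma,r)\le C\Omega\sqrt{\log(e+L/\Omega)/n}$.*

**Remark 2.** Let $\bar t$ be the mean of $\nu_P$, and put $D(X|P)=\bar t/(\bar t+d_F(X,T^*(P)))$, with $0/0=1$. This depth is similarity invariant and vanishes at infinity. Its unique deepest curve is $T^*(P)$, and it is nonincreasing along geodesics issued from that curve. The deepest curve is fixed by every isometry of $\mathbb R^d$ that preserves $P$.

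### 3.3 Optimality

No center does better at any curve, even a center designed for that curve.

**Theorem 3.2.** *For every center $T$, every $\gamma\in\mathfrak C(L)$ and every $r>0$,*
$$S(T;\gamma,r)\ge c\,\omega_\gamma(r).$$
*If $n\ge(20L/\omega_\gamma(r))^2$, then also*
$$R_n(T;\gamma,r)\ge c\,\frac{\omega_\gamma(r)}{\sqrt n}.$$
*Both bounds remain true if only laws carried by three curves are allowed.*

Theorems 3.1 and 3.2 give (1.1). They also determine the best risk up to a logarithmic factor, and this factor cannot be deleted from Theorem 3.1.

**Theorem 3.3.** *Let $d\ge2$, $L\ge Cr$ and $n\ge\log(L/r)$. For every center $T$ there is $\gamma\in\mathfrak C(L)$ such that $\omega_\gamma(r')\le3r'$ for all $r'$, and*
$$R_n(T;\gamma,r)\ge c\,r\sqrt{\frac{\log(L/r)}{n}}.$$

## 4 Examples

**Graphs.** Let $\gamma$ be the graph of a 1-Lipschitz function. Two points within distance $r$ bound an arc of diameter at most $\sqrt2\,r$, so $\omega_\gamma(r)\le3r$. The optimal sensitivity is of order $r$, as for parameterized data.

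**Packed curves.** Near a $k$-packed curve, the sensitivity of $T^*$ is at most $C(1+k)r$, whatever the length. The observed curves need not be packed themselves.

**A circle traversed many times.** Let $\gamma$ run $k$ times around the unit circle, and let $r<2$. The angular lag between the two particles starts at zero and varies continuously, so it never exceeds $2\arcsin(r/2)$. Hence $\sigma_\gamma(r)\le r$ for all $k$. Repetition alone creates no difficulty.

**Wave packets.** For an integer $k\ge2$, let $\gamma$ be traced on a coordinate axis by
$$x(s)=\tfrac r3\,(k-|s|)\cos(2\pi s),\qquad|s|\le k.$$
Its length is at most $3k^2r$. Take the homeomorphism $h$ of $[-k,k]$ that equals $s+1$ on $[-k+1,k-2]$ and is affine on the two remaining intervals. Then $\|x\circ h-x\|\le r$, while $\operatorname{diam}x([0,1])\ge kr/3$.

For $r\le L/12$ we may take $k=\lfloor\sqrt{L/(3r)}\rfloor$. With Lemma 2.1 this gives
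$$c\sqrt{Lr}\ \le\ \inf_T\sup_{\gamma\in\mathfrak C(L)}S(T;\gamma,r)\ \le\ C\sqrt{Lr}.$$
Near this curve, and for large $n$, no center can be estimated faster than $\sqrt{Lr/n}$. This exceeds $r/\sqrt n$ by a factor that tends to infinity as the bundle becomes tighter.

## 5 Concluding Remarks

The slip measures, curve by curve, the statistical cost of discarding the parametrization. It bounds from below the sensitivity and the risk of every center. The synchronized center attains these bounds, in the sense made precise above, without knowing where the data lie.

Some limits should be kept in mind. The two sides of (1.1) involve radii that differ by a constant factor, and $\omega_\gamma$ can increase sharply between them. The logarithm in the risk is shown to be necessary at some curves, not at each curve. The constants are not tuned for practice, and we have not studied the cost of computing $T^*(P_n)$.

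# Supplementary Materials

## A Proof of Lemma 2.1

By monotonicity we may assume $r>0$ in (1) and (2). Let $\beta=\beta_\gamma$ and $\|\beta\circ h-\beta\|\le r$. Put $J=[s,h(s)]$ and suppose $D=\operatorname{diam}\beta(J)>0$.

The intervals $h^j(J)$, $j\ge0$, have disjoint interiors, and $\|\beta\circ h^j-\beta\|\le jr$. For $0\le j\le D/(4r)$, the arc $\beta(h^j(J))$ therefore has diameter at least $D/2$ and lies within $5D/4$ of $\beta(s)$. These arcs have total length at least $D^2/(8r)$. This quantity is at most $L$, and at most $5kD/4$ if $\gamma$ is $k$-packed. Parts (1) and (2) follow.

For (3), choose $g\in\mathcal H$ with $\|\beta_Z-\beta\circ g\|\le\eta$. If $\|\beta_Z\circ h-\beta_Z\|\le r$, then $\|\beta\circ ghg^{-1}-\beta\|\le r+2\eta$. Hence
$$\operatorname{diam}\beta_Z([s,h(s)])\le2\eta+\operatorname{diam}\beta([g(s),gh(s)])\le2\eta+\sigma_\gamma(r+2\eta).\qquad\square$$

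## B Proof of Theorem 3.1

### B.1 Coherence of the Clocks

Fix $O\in\mathfrak C(L)$ and $0\le\rho\le\rho'$. Put $K=B(O,2\rho)$ and $I=[\rho,\rho']$, and assume that
$$\omega_Z(40t)\le\Omega\qquad\text{for all }(Z,t)\in K\times I.\tag{B.1}$$

Let $\zeta=(Z,t)\in K\times I$ with $t>0$. The arc $\beta_Z([a_j,a_{j+1}])$ consists of an arc of length at most $\lambda$ followed by an arc of diameter at most $\sigma_Z(\lambda)$. Its diameter is thus at most $\Omega$. There are at most $L/\lambda+1$ such arcs, and $\lambda\le\Omega$. Therefore
$$\|\bar\beta_\zeta-\beta_Z\|\le\Omega,\qquad\phi_\zeta(a_{j+1})-\phi_\zeta(a_j)\le2\Omega,\qquad\phi_\zeta(1)\le2L+\Omega.\tag{B.2}$$
The skeleton has length at most $L$, and
$$|\bar\beta_\zeta(s)-\bar\beta_\zeta(s')|\le|\phi_\zeta(s)-\phi_\zeta(s')|.\tag{B.3}$$

Write $A_\zeta(X,s)=\phi_\zeta(h_{X,Z}(s))$. The next lemma says that all clocks order the points of the bundle in nearly the same way.

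**Lemma B.1.** *Let $\rho>0$ and $X,Y\in K$. If $A_{\zeta'}(X,s)\le A_{\zeta'}(Y,s')$ for one $\zeta'\in K\times I$, then $A_\zeta(X,s)\le A_\zeta(Y,s')+4\Omega$ for every $\zeta\in K\times I$.*

*Proof.* Let $\zeta=(Z,t)$, $\zeta'=(Z',t')$ and
$$k=h_{X,Z}\circ h_{X,Z'}^{-1}\circ h_{Y,Z'}\circ h_{Y,Z}^{-1}.$$
Each of the four matchings has error at most $8\rho$. Thus $\|\beta_Z\circ k-\beta_Z\|\le32\rho<40t$, and so $k\le\Phi$.

Since $\phi_{\zeta'}$ is strictly increasing, the hypothesis gives $h_{X,Z'}(s)\le h_{Y,Z'}(s')$. Equivalently, $h_{X,Z}(s)\le k(b)$, where $b=h_{Y,Z}(s')$. Choose $j$ with $b\in[a_j,a_{j+1}]$, and continue the sequence $(a_j)$ by the value $1$. As $\Phi$ is nondecreasing, $k(b)\le\Phi(a_{j+1})\le a_{j+2}$. Hence
$$A_\zeta(X,s)-A_\zeta(Y,s')\le\phi_\zeta(a_{j+2})-\phi_\zeta(a_j)\le4\Omega.\qquad\square$$

For laws $Q$ on $K$ and $\nu$ on $I$, let $M(Q,\nu)$ be the curve (3.1) if $\rho>0$, and the curve (3.2) if $\rho=0$. We write $\mu f$ for $\int f\,d\mu$.

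**Lemma B.2.** *We have $d_F(M(Q,\nu),O)\le6\Omega$. Moreover, given $(Q,\nu)$, there are Borel functions $U_p(X,\zeta)\in\mathbb R^d$ and $V_p(X,\zeta)\in\mathbb R$ on $K\times(K\times I)$, indexed by $p\in[0,1]$, with the following properties.*

- *They are bounded by $6\Omega$.*
- *They are continuous in $p$, with total variation at most $4L+2\Omega$.*
- *For all laws $Q'$ on $K$ and $\nu'$ on $I$, with $W=Q\otimes\nu$ and $W'=Q'\otimes\nu'$,*
$$\begin{aligned}d_F(M(Q',\nu'),M(Q,\nu))\le{}&\sup_p|(Q'\otimes W'-Q\otimes W)U_p|\\&+\int\sup_p|(W'-W)V_p(X,\cdot)|\,Q'(dX).\end{aligned}\tag{B.4}$$

*Proof.* If $\rho=0$, then $K=\{O\}$, and we take $U_p=\bar\beta_\zeta(p)-\beta_O(p)$ and $V_p=0$.

Let $\rho>0$. Put $s_X=\tau_X^{-1}\circ\tau_O\in\mathcal H$ and
$$U_p(X,\zeta)=\bar\beta_\zeta\big(h_{X,Z}(s_X(p))\big)-\beta_O(p),\qquad V_p(X,\zeta)=A_\zeta(X,s_X(p))-A_\zeta(O,p).$$
Continuity in $p$ is clear. The variation of $U$ is at most $2L$, and that of $V$ is at most $2\phi_\zeta(1)\le4L+2\Omega$.

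By the definition of $s_X$, we have $WV_p(X,\cdot)=0$. So $V_p(X,\cdot)$ takes a nonpositive value and a nonnegative value. Lemma B.1, applied in both directions, gives $|V_p|\le4\Omega$ on the whole of $K\times(K\times I)$. By (B.2) and (B.3),
$$|U_p|\le|V_p|+|\bar\beta_\zeta(h_{O,Z}(p))-\beta_O(p)|\le4\Omega+\Omega+4\rho\le6\Omega.$$
The substitution $u=\tau_O(p)$ shows that $p\mapsto\beta_O(p)+(Q\otimes W)U_p$ traces $M(Q,\nu)$. This proves the first assertion.

Define $\tau'_X$ and $s'_X$ from $W'$ in the same way. For fixed $X$ and $p$, the differences $A_\zeta(X,s_X'(p))-A_\zeta(X,s_X(p))$ have the same sign for all $\zeta$. Hence (B.3) gives
$$\begin{aligned}\int\big|\bar\beta_\zeta(h_{X,Z}(s'_X(p)))-\bar\beta_\zeta(h_{X,Z}(s_X(p)))\big|\,W'(d\zeta)&\le|\tau'_X(s'_X(p))-\tau'_X(s_X(p))|\\&=|\tau'_O(p)-\tau'_X(s_X(p))|\\&=|(W'-W)V_p(X,\cdot)|.\end{aligned}$$
Integrate with respect to $Q'$. We find that a parametrization of $M(Q',\nu')$ differs from $\beta_O(p)+(Q'\otimes W')U_p$ by at most the second term of (B.4). $\square$

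### B.2 Stability of the Weights

Let $P(B(\gamma,r))\ge3/4$. Then $F_P(2r)\ge9/16>0.56$. Put
$$\rho=q_P(0.53)\le2r,\qquad\rho'=2r.$$
Since $F_P(\rho)\ge0.53$, there is $O$ with $P(B(O,\rho))\ge0.53$. This ball meets $B(\gamma,r)$, so $d_F(O,\gamma)\le3r$ and $K\subset B(\gamma,7r)$. By Lemma 2.1(3), condition (B.1) holds with $\Omega=\omega_\gamma(100r)$.

The law $\nu_P$ has density
$$\kappa_P(t)=\int_0^1\chi\big((1-v)F_P(t-)+vF_P(t)\big)\,dv$$
with respect to $dF_P$. Indeed, let $\xi\sim F_P$ and let $\upsilon$ be an independent uniform variable. Then $(1-\upsilon)F_P(\xi-)+\upsilon F_P(\xi)$ is uniform, and $q_P$ maps it to $\xi$ almost surely.

For $P'\in\mathcal P(L)$, define
$$\Delta(Z)=\sup_t|(P'-P)(B(Z,t))|,\qquad\varepsilon=(P+P')\Delta+\Delta(O)+|(P'-P)w_P|.$$

**Lemma B.3.** *If $\varepsilon\le0.01$, then $u_P$ and $u_{P'}$ vanish outside $K$, and $\kappa_P$ and $\kappa_{P'}$ vanish outside $I$. Moreover,*
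$$P'|u_{P'}-u_P|+\sup_t|\kappa_{P'}(t)-\kappa_P(t)|\le C\varepsilon.$$

*Proof.* By symmetry of the distance,
$$F_{P'}(t)-F_P(t)=\int(P'-P)(B(Z,t))\,(P+P')(dZ).$$
Thus $\sup|F_{P'}-F_P|\le\varepsilon$, and $q_P(v-\varepsilon)\le q_{P'}(v)\le q_P(v+\varepsilon)$ for $v\in[0.51,0.52]$.

If $w_{P'}(Z)>0$, then $P'(B(Z,\rho))>1/2$. Also $P'(B(O,\rho))\ge0.52$. The two balls meet, so $Z\in K$. If $\kappa_{P'}(t)>0$, then $F_P(t)\ge0.53$ and $F_P(t-)\le0.56$, so $t\in I$. Both arguments apply to $P'=P$ as well.

The bound on $\kappa_{P'}-\kappa_P$ holds because $\chi$ is Lipschitz. The integrand defining $w_P(Z)$ is nondecreasing in $v$ and lies in $[0,1/2]$. The quantile inequalities therefore give
$$|w_{P'}(Z)-w_P(Z)|\le\Delta(Z)+50\varepsilon.$$
The two normalizing constants are at least $0.01$ and differ by at most $52\varepsilon$. The bound on $u_{P'}-u_P$ follows. $\square$

When $\varepsilon\le0.01$, both $T^*(P)$ and $T^*(P')$ are thus of the form $M(\cdot,\cdot)$ for the same $K$ and $I$. Take $U,V$ from Lemma B.2 for $(Q_P,\nu_P)$. With $t=d_F(Y,Y')$, set
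$$\begin{aligned}\tilde U_p(X,Z,Y,Y')&=u_P(X)\,u_P(Z)\,\kappa_P(t)\,U_p(X,(Z,t)),\\\tilde V_p(X,Z,Y,Y')&=\mathbf 1_K(X)\,u_P(Z)\,\kappa_P(t)\,V_p(X,(Z,t)),\end{aligned}$$
with value zero where a weight vanishes. These functions do not depend on $P'$. They are bounded by $C\Omega$ and have variation at most $C(L+\Omega)$ in $p$.

In (B.4), replace the weights $u_{P'},\kappa_{P'}$ by $u_P,\kappa_P$, and bound the outer weight of the second term by $50$. By Lemma B.3 the replacement costs at most $C\Omega\varepsilon$. Hence, whenever $\varepsilon\le0.01$,
$$\begin{aligned}d_F(T^*(P'),T^*(P))\le{}&C\Omega\varepsilon+\sup_p|(P'^{\otimes4}-P^{\otimes4})\tilde U_p|\\&+50\int\sup_p|(P'^{\otimes3}-P^{\otimes3})\tilde V_p(X,\cdot)|\,P'(dX).\end{aligned}\tag{B.5}$$

### B.3 A Maximal Inequality

**Lemma B.4.** *Let $k\le4$, and let $H_p(x_1,\dots,x_k)$ be Borel with values in a Euclidean space. Suppose that it is continuous in $p\in[0,1]$, is bounded by $a$, and has variation at most $b$ in $p$. Then*
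$$E\sup_p|(P_n^{\otimes k}-P^{\otimes k})H_p|\le Ca\sqrt{\log(e+b/a)/n}.$$

*Proof.* Let $k=1$. By symmetrization, it suffices to bound $E\sup_p|G_p|$ given the sample, where $G_p=n^{-1/2}\sum_i\epsilon_iH_p(X_i)$ and the $\epsilon_i$ are independent signs. For vectors $z_i$ in a Euclidean space,
$$\Pr\Big(\Big|\sum\epsilon_iz_i\Big|>x\Big)\le2\exp\Big(-x^2\Big/2\sum|z_i|^2\Big)$$
(Pinelis, 1994). So $G$ has sub-Gaussian increments for the pseudometric given by
$$\ell(p,p')^2=\frac1n\sum_i|H_p(X_i)-H_{p'}(X_i)|^2\le2a\,|v(p)-v(p')|.$$
Here $v(p)\le b$ is the average variation on $[0,p]$, which is continuous in $p$. The covering number at radius $\eta$ is thus at most $1+2ab/\eta^2$. Dudley's entropy bound (Ledoux and Talagrand, 1991, Chapter 11) gives
$$E\sup_p|G_p|\le a+C\int_0^{2a}\sqrt{\log(1+2ab/\eta^2)}\,d\eta\le Ca\sqrt{\log(e+b/a)}.$$

For $k>1$ we may assume $n\ge k$. Removing the tuples with a repeated index costs at most $Ca/n$. The remaining U-statistic is an average, over permutations of the sample, of means of $\lfloor n/k\rfloor$ independent blocks (Hoeffding, 1963). Apply the case $k=1$ to the blocks and use convexity. $\square$

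### B.4 Conclusion

Lemma B.2 gives $d_F(T^*(P),\gamma)\le6\Omega+3r\le7\Omega$, which is (a). By Lemma 2.1(1), $T^*$ is then a center.

A similarity leaves the matchings, the weights and the points $a_j$ unchanged. It multiplies scales and clocks by its ratio, and it maps skeletons to skeletons. This gives equivariance.

For (b), note that $\varepsilon\le4d_{TV}(P,P')\le0.01$. Each term of (B.5) is at most $C\Omega\,d_{TV}(P,P')$.

For (c), take $P'=P_n$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\Delta(Z)\le C/\sqrt n$ for each fixed $Z$. The same holds for $Z=X_i$, by conditioning on $X_i$ and removing it from the sample. Hence $E\varepsilon\le C/\sqrt n$.

By Markov's inequality, the event $\varepsilon>0.01$ contributes at most $C\Omega/\sqrt n$ to the truncated loss. On its complement we use (B.5) and Lemma B.4. In the last term of (B.5) we again condition on $X=X_i$ and remove $X_i$, at cost $C\Omega/n$. This proves (c).

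Finally, by (a), any two values of $T^*$ on $\mathcal P(\gamma,r)$ are within $14\Omega$. On this class, (b) therefore extends to all pairs of laws, and the truncation in (c) has no effect. $\square$

## C Proof of Theorem 3.2

### C.1 Neighboring Laws

For finitely supported laws, let $\alpha(P,P')=\sum_X\sqrt{P(\{X\})P'(\{X\})}$. Call $P$ and $P'$ *$m$-neighbors* if $\alpha(P,P')\ge\cos(\pi/2m)$.

We use three standard facts (Tsybakov, 2009, Section 2.4): $d_{TV}\le\sqrt{1-\alpha^2}$, the measure $P\wedge P'$ has mass at least $\alpha^2/2$, and $\alpha$ is multiplicative over products. For $m$-neighbors they give
$$d_{TV}(P,P')\le\frac{\pi}{2m},\qquad\operatorname{mass}(P^{\otimes n}\wedge P'^{\otimes n})\ge\tfrac12\cos^{2n}\frac{\pi}{2m}.\tag{C.1}$$
For $m=\lceil2\sqrt n\rceil\le3\sqrt n$, this mass exceeds $2/9$. Integrating the triangle inequality against $P^{\otimes n}\wedge P'^{\otimes n}$ shows that such neighbors in $\mathcal P(\gamma,r)$ satisfy
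$$d_F(T(P),T(P'))\le9R_n(T;\gamma,r).\tag{C.2}$$

For $0\le j\le m$, write
$$(Q,Q')_j=\cos^2(j\pi/2m)\,Q+\sin^2(j\pi/2m)\,Q'.$$
By the Cauchy–Schwarz inequality, $(Q,Q')_j$ and $(Q,Q')_{j+1}$ are $m$-neighbors. So are $(Q,Q')_j$ and $(\tilde Q,Q')_j$ whenever $Q$ and $\tilde Q$ are.

Theorem 3.2 now follows from (C.1), (C.2) and the next lemma.

### C.2 Transport Around a Loop

**Lemma C.1.** *Let $T$ be a center, let $\omega=\omega_\gamma(r)$, and let $m\ge40L/\omega$ be an integer. There are $m$-neighbors $P,P'\in\mathcal P(\gamma,r)$, carried by the same set of at most three curves, such that*
$$d_F(T(P),T(P'))\ge\frac{\omega}{140m}.$$

*Proof.* Suppose first that $\sigma_\gamma(r)\le16r$. Let $X$ be a translate of $\gamma$ by a vector of norm $r$. Along the chain $(\delta_\gamma,\delta_X)_j$, the center goes from $\gamma$ to $X$. Some step therefore has size at least $r/m\ge\omega/(17m)$.

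Now suppose that $\sigma_\gamma(r)>16r$, and let $\beta=\beta_\gamma$. Choose $h\in\mathcal H$ and $s$ with
$$\|\beta\circ h-\beta\|\le r,\qquad D:=\operatorname{diam}\beta([s,h(s)])>\sigma_\gamma(r)/2.$$
Then $D>8r$ and $D>8\omega/17$. Put $\eta=D/(64m)>\omega/(140m)$. Assume, for a contradiction, that $d_F(T(P),T(P'))<\eta$ for all pairs of neighbors of the stated kind.

*1. A loop of curves.* For $v\in[0,1]$, let $x_v=(1-v)\beta+v\,\beta\circ h$, and let $X_v$ be its curve. Then $X_v\in B(\gamma,r)$, $X_0=X_1=\gamma$, and $\|x_v-x_{v'}\|\le r|v-v'|$.

For a large integer $J$, we have $r/J<\eta$, and for each $l<J$ every mixture $Q$ of $\delta_{X_{l/J}}$ and $\delta_{X_{(l+1)/J}}$ satisfies $d_F(T(Q),X_{l/J})<\eta$. Otherwise a subsequence along which $l/J$ converges would contradict Definition 2.2.

Concatenate the chains $(\delta_{X_{l/J}},\delta_{X_{(l+1)/J}})_j$ into a sequence $Q_0,\dots,Q_N$, where $N=Jm$. Put $v_i=\lfloor i/m\rfloor/J$. Then $Q_0=Q_N=\delta_\gamma$ and $d_F(T(Q_i),X_{v_i})<\eta$.

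*2. A grid of centers.* Let $P_{i,j}=(Q_i,\delta_\gamma)_j$. Adjacent laws in this grid are $m$-neighbors carried by the same three curves. Starting from $y_{i,m}=\beta$, choose successively paths $y_{i,j}$ that represent $T(P_{i,j})$ and satisfy $\|y_{i,j}-y_{i,j+1}\|<\eta$. Take $y_{0,j}=y_{N,j}=\beta$. Then
$$\|y_{i,j}-\beta\|\le m\eta=D/64.\tag{C.3}$$
Choose $g_{i,j},f_i\in\mathcal H$ such that
$$\|y_{i,j}-y_{i+1,j}\circ g_{i,j}\|<\eta,\qquad\|x_{v_i}-y_{i,0}\circ f_i\|<\eta.$$
We can take $g_{i,m}=f_0=\mathrm{id}$ and $f_N=h$.

*3. A walk along the curve.* Put $s_i=f_i(s)$. Concatenate, for $0\le i<N$, the sequences
$$s_i=g_{i,m}(s_i),\quad g_{i,m-1}(s_i),\quad\dots,\quad g_{i,0}(s_i),\quad s_{i+1}.$$
This is a walk in $[0,1]$ from $s$ to $h(s)$. By (C.3),
$$|\beta(s_i)-\beta(s)|\le\frac D{64}+\eta+r\le\frac{10D}{64},\qquad\|\beta\circ g_{i,j}-\beta\|\le\frac{3D}{64}.$$
So every term $b$ of the walk satisfies $|\beta(b)-\beta(s)|<D/4$.

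Each step has the form $b\mapsto k(b)$, where $k\in\mathcal H$ and $\|y\circ k-y\|<4\eta$ for one of the grid paths $y$. There are two cases.

- For the step from $g_{i,j+1}(s_i)$ to $g_{i,j}(s_i)$, take $k=g_{i,j}\circ g_{i,j+1}^{-1}$ and $y=y_{i+1,j}$. Compare successively $y\circ g_{i,j}$, $\ y_{i,j}$, $\ y_{i,j+1}$, $\ y_{i+1,j+1}\circ g_{i,j+1}$ and $y\circ g_{i,j+1}$.
- For the step from $g_{i,0}(s_i)$ to $s_{i+1}$, take $k=f_{i+1}\circ(g_{i,0}\circ f_i)^{-1}$ and $y=y_{i+1,0}$. Compare successively $y\circ f_{i+1}$, $\ x_{v_{i+1}}$, $\ x_{v_i}$, $\ y_{i,0}\circ f_i$ and $y\circ g_{i,0}\circ f_i$.

*4. The contradiction.* There is $s^*\in[s,h(s)]$ with $|\beta(s^*)-\beta(s)|\ge D/2$. Some step of the walk passes over $s^*$. For that step, $\operatorname{diam}\beta([b,k(b)])\ge D/4$.

For integers $0\le l\le m/2$, inequality (C.3) gives
$$\|\beta\circ k^l-\beta\|\le D/32+4l\eta\le D/16.$$
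The intervals $k^l([b,k(b)])$ have disjoint interiors, and each carries an arc of $\beta$ of diameter at least $D/8$. Hence $L\ge mD/16$. But $m\ge40L/\omega>16L/D$. $\square$

## D Proof of Theorem 3.3

Let $N=\lfloor\sqrt{L/(2r)}\rfloor$, which we may assume larger than an absolute constant. For $z\in\{0,\dots,N\}^N$, let $\gamma_z$ be the planar polygon with vertices $(iNr,z_ir)$, $1\le i\le N$. It is the graph of a 1-Lipschitz function and has length at most $L$. In particular $\omega_{\gamma_z}(r')\le3r'$, and
$$r|z-z'|_\infty/\sqrt2\le d_F(\gamma_z,\gamma_{z'})\le r|z-z'|_\infty.$$
Let $R=\max_zR_n(T;\gamma_z,r)$. We must show that $R\ge cr\sqrt{\log N/n}$, so we may assume $R\le r\sqrt{\log N/n}$.

Put $m=\lceil\sqrt{5n/\log N}\,\rceil\ge3$. For $z\in\{0,\dots,N-1\}^N$ and $\theta\in\{0,\dots,m\}^N$, let $P_{z,\theta}\in\mathcal P(\gamma_z,r)$ be the law of $\gamma_{z+\xi}$. Here the $\xi_i$ are independent Bernoulli variables with parameters $\sin^2(\theta_i\pi/2m)$.

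An *edge* is a pair $\{\theta,\theta+e_i\}$, where $e_i$ is the $i$th unit vector. Let $\Sigma$ be the sum of $d_F(T(P_{z,\theta}),T(P_{z,\theta+e_i}))$ over all $z$ and all edges.

*1. Lower bound on $\Sigma$.* Apply (C.2) along a chain of $\lceil2\sqrt n\rceil$ steps from $P_{z,\theta}$ to $\delta_{\gamma_z}$. This gives
$$d_F(T(P_{z,\theta}),\gamma_z)\le27\sqrt n\,R\le27r\sqrt{\log N}.$$
Fix $i$ and all pairs $(z_l,\theta_l)$ with $l\ne i$. The values $(z_i,m)$ and $(z_i+1,0)$ of the $i$th pair define the same law. The corresponding edges in direction $i$ thus form one chain. The centers at its two ends are at distance at least
$$(N-1)r/\sqrt2-54r\sqrt{\log N}\ge Nr/2.$$
There are $N(N(m+1))^{N-1}$ such chains, so
$$\Sigma\ge N^{N+1}(m+1)^{N-1}r/2.$$

*2. Upper bound on $\Sigma$.* Fix $z$. The sample is equivalent to $N$ independent strings of $n$ bits. The $i$th string has a law $\mu_{\theta_i}$ that depends only on $\theta_i$. By (C.1) and the inequality $\cos x\ge e^{-x^2}$ on $[0,1]$, the measure $\mu_j\wedge\mu_{j+1}$ has mass at least $1/(2N)$.

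For $0\le j<m$, choose a measure $\pi_j\le\frac12(\mu_j\wedge\mu_{j+1})$ of mass $1/(4N)$. Set $\pi_{-1}=\pi_m=0$ and $\mu_j^\circ=\mu_j-\pi_{j-1}-\pi_j\ge0$. To the edge $\{\theta,\theta+e_i\}$, attach the product measure whose $i$th factor is $\pi_{\theta_i}$ and whose other factors are $\mu^\circ_{\theta_l}$. Its mass is at least
$$\frac1{4N}\Big(1-\frac1{2N}\Big)^{N-1}\ge\frac1{8N}.$$

The edges containing a given $\theta$ correspond to distinct terms in the expansion of
$$\bigotimes_l(\mu^\circ_{\theta_l}+\pi_{\theta_l-1}+\pi_{\theta_l}).$$
Their measures therefore add up to at most the law of the sample under $P_{z,\theta}$. For any estimator $\hat T$, integrate the triangle inequality against the measure of each edge and sum. We obtain
$$\frac1{8N}\sum_{\text{edges}}d_F(T(P_{z,\theta}),T(P_{z,\theta+e_i}))\le\sum_\theta E_{P_{z,\theta}}d_F(\hat T,T(P_{z,\theta})).$$
Optimizing over $\hat T$ for each $z$ and summing gives $\Sigma\le8N^{N+1}(m+1)^NR$.

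The two bounds on $\Sigma$ yield
$$R\ge\frac r{16(m+1)}\ge c\,r\sqrt{\frac{\log N}{n}}.\qquad\square$$
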